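# Computing All Leave-One-Out Repeated Median Lines in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The repeated median line of a moving window can be updated in linear time. We ask whether many updates of the same data set can share their work. For $n$ points with distinct abscissae, we compute all $n$ leave-one-out lines exactly in $O(n^{4/3}\log n)$ expected time instead of $O(n^2)$. When the abscissae may be unequally spaced, we prove that this problem has the same exponent as offline halfplane range counting, so a smaller exponent would also improve that of Hopcroft's problem. For a time series, we maintain all $n$ leave-one-out lines of a moving window in $\tilde O(n)$ amortised time per observation, and the lines for all window widths up to $n$ in $\tilde O(n^{3/2})$. These online algorithms are deterministic and use $\tilde O(n^2)$ space. Throughout, medians are order statistics, the model is the real RAM, and $\tilde O$ hides polylogarithmic factors.

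**Keywords:** Robust regression, repeated median, cross-validation, adaptive filtering, range searching, Hopcroft's problem

## 1 Introduction

A regression line is rarely fitted only once. Cross-validation, deletion diagnostics and jackknife+ prediction intervals [1] need the $n$ fits obtained by leaving out one observation at a time. Adaptive filters choose among windows of different widths that end at the current observation [3, 11]. For least squares, each additional fit costs constant time. For robust estimators no such formula is available in general, and repeated fitting can dominate the analysis. We study this question for Siegel's repeated median [12], whose asymptotic breakdown point is 50%.

**Definition 1.1 (Repeated Median)** *Let $S$ be a set of at least three points $(x_i,y_i)$ with distinct abscissae, and put $a_{ij}=(y_i-y_j)/(x_i-x_j)$. The inner medians, the slope and the intercept of $S$ are*

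$$m_i(S)=\operatorname*{med}_{j\in S\setminus\{i\}}a_{ij},\qquad \beta(S)=\operatorname*{med}_{i\in S}m_i(S),\qquad \mu(S)=\operatorname*{med}_{i\in S}\,(y_i-\beta(S)\,x_i).$$

*For $|S|\ge4$, the leave-one-out lines of $S$ are the pairs $(\beta(S\setminus\{j\}),\mu(S\setminus\{j\}))$, $j\in S$.*

We identify points with their indices. As in [2], the median of $s$ numbers is the one of rank $\lfloor s/2\rfloor$, where the smallest has rank 1.

A single line can be found in $O(n\log^2n)$ time by the algorithm of Stein and Werman [13], and in $O(n\log n)$ expected time by that of Matoušek, Mount and Netanyahu [9]. An implementation is described in [10]. Bernholt and Fried [2] observed that an inner median moves at most to a neighbouring slope when a point is inserted or deleted. By storing the dual line arrangement, they update the line of a moving window in $O(n)$ time and $O(n^2)$ space. An update needing only linear space is given in [7].

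These methods spend at least linear time on each line they produce. The observation of [2] yields the leave-one-out lines in $O(n^2)$ time, and $w$ copies of that algorithm maintain $w$ windows in $O(nw)$ time per observation. We know of no earlier polynomial improvement of either bound.

We improve both, and we identify the exponent of the first problem with that of a basic geometric one. In *halfplane counting*, we are given $n$ distinct points and $n$ closed halfplanes, not necessarily in general position, and we must report the number of points in each halfplane. This includes Hopcroft's problem, which asks whether one of $n$ points lies on one of $n$ lines. Chan and Zheng [4] answer halfplane counting queries in $O(n^{1/3})$ expected time after $O(n^{4/3})$ expected preprocessing, so halfplane counting takes $O(n^{4/3})$ expected time. We are not aware of a smaller exponent for either problem, and Erickson [6] proved an $\Omega(n^{4/3})$ bound for Hopcroft's problem in a restricted model.

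Several of our tools are known. Testing a slope by counting inversions, and finding inner medians by range searching, both appear in [9]. Precomputing structures for windows with endpoints on a coarse grid is a standard device for range medians and modes [8]. What we add is a test that handles a modified data set without visiting its points, and the reduction from halfplane counting.

Section 2 gives the main idea and the results. Section 3 describes the data structure, and Section 4 applies it to moving windows. Section 5 constructs the hard instances.

## 2 The Algorithm

We map the point $i$ to the dual line $r_i(t)=y_i-tx_i$, which gives its residual for the slope $t$. The lines $r_i$ and $r_j$ meet at $t=a_{ij}$. Write $i\prec_t j$ if $(r_i(t),-x_i)$ is lexicographically smaller than $(r_j(t),-x_j)$. This is a total order, and

$$\text{for } x_i<x_j:\qquad a_{ij}\le t\iff j\prec_t i. \tag{1}$$

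The equivalence includes the case $a_{ij}=t$. Collinear points and equal slopes will therefore need no separate treatment.

Put $\rho(S)=\lfloor(|S|-1)/2\rfloor$ and

$$c_i(S,t)=\#\{j\in S\setminus\{i\}:a_{ij}\le t\}.$$

Then $m_i(S)\le t$ holds exactly if $c_i(S,t)\ge\rho(S)$. Consequently,

$$\beta(S)\le t\iff \#\{i\in S: c_i(S,t)\ge\rho(S)\}\ge\lfloor|S|/2\rfloor. \tag{2}$$

Now change $S$ by a few points. Linearly many inner medians may move, so we cannot afford to follow them. But by (1), the change in $c_i(S,t)$ depends only on the position of $i$ relative to the changed points in two orders: that of the abscissae, and $\prec_t$. It is thus constant on a few rectangles, and (2) asks for one range count per rectangle.

The obstacle is that $\prec_t$ varies with $t$, and may do so quadratically often. However, only lines whose count is close to $\rho(S)$ need to be examined. Their relevant portions consist of few edges of the arrangement, and edges do not cross. We can therefore store them in sorted lists that remain valid over whole intervals of $t$.

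This leads to the following results. The randomised algorithms are always correct, and expectations refer only to their random choices.

**Theorem 2.1** *The leave-one-out lines of $n$ points with distinct abscissae can be computed in $O(n^{4/3}\log n)$ expected time. More generally, if halfplane counting takes $O(n^\alpha)$ expected time for a constant $\alpha>1$, they can be computed in $O(n^\alpha\log n)$ expected time.*

**Theorem 2.2** *Let $\alpha>1$. Suppose that the leave-one-out slopes of any $n$ points with distinct, arbitrarily spaced abscissae can be computed in $O(n^\alpha)$ expected time. Then halfplane counting and Hopcroft's problem can be solved in $O(n^\alpha\log n)$ expected time.*

**Theorem 2.3** *Let points arrive with increasing abscissae. After an initialisation in $\tilde O(n^2)$ time, a deterministic algorithm using $\tilde O(n^2)$ space can output, after each arrival,*

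*(a) all leave-one-out lines of the last $n$ points, in $\tilde O(n)$ amortised time;*

*(b) the repeated median lines of any $w$ windows that end at the newest point and have widths between $3$ and $n$, in $\tilde O(n\sqrt w)$ amortised time.*

*In (b), the number $w\le n$ is fixed in advance, but the widths may change at every step.*

## 3 The Median Band

Let $S$ be a nonempty set of $s\le n$ points, and put $\rho=\rho(S)$. Let $a_i^{(1)}\le\dots\le a_i^{(s-1)}$ be the slopes from $i$ to the other points of $S$. Put $a_i^{(h)}=-\infty$ for $h\le0$ and $a_i^{(h)}=+\infty$ for $h\ge s$.

The *edge* $(i,h)$ is the set of real $t$ with $a_i^{(h)}\le t<a_i^{(h+1)}$, that is, with $c_i(S,t)=h$. Empty edges are discarded. An edge is *active* at $t$ if it contains $t$.

For an integer $b\ge1$, the *$b$-band* of $S$ consists of the edges with $|h-\rho|\le2b$. Its *band values* are the $O(sb)$ numbers $a_i^{(h)}$ with $\rho-2b\le h\le\rho+2b+1$.

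### 3.1 Storing the band

Assume that the band values are known. The finite ones cut the real axis into half-open intervals, over which we build a segment tree [5]. Each band edge is stored at $O(\log n)$ nodes and contains the interval of each of them. The band edges active at $t$ are exactly those stored on the search path of $t$, and each occurs once on that path.

Consider two edges $(i,h)$ and $(j,h')$ at a node with interval $[t_0,t_1)$. We have $i\ne j$, since the edges of one line are disjoint. The value $a_{ij}$ is not interior to an edge of $i$, so it is not in $(t_0,t_1)$. The truth of $a_{ij}\le t$ is therefore constant on $[t_0,t_1)$, and by (1) so is the order of $i$ and $j$ under $\prec_t$.

We sort the edges of each node in this common order. We also store the triples

$$(\text{position in the sorted list},\ x_i,\ h)$$

in a three-dimensional range tree for counting [5].

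Suppose we are given $t$ and an interval of the order $\prec_t$, bounded by points that need not belong to $S$. At each node on the search path, binary search turns this into an interval of positions. Adding the range counts of these nodes, we obtain the following.

**Lemma 3.1** *From its band values, the $b$-band can be stored in $\tilde O(sb)$ time and space so that the following query takes $\tilde O(1)$ time: given $t$, count the band edges $(i,h)$ active at $t$ for which $x_i$ lies in a given interval, $i$ lies in a given interval of $\prec_t$, and $h$ is at least a given number.*

For $b=s$ the band contains every edge. The search path of $t$ then partitions $S$ into $O(\log n)$ lists sorted by $\prec_t$. The rank of a point in a union of polylogarithmically many sorted lists is found by one binary search per list. The point of a prescribed rank is found by a binary search in each list that uses this rank computation. Hence:

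**Corollary 3.2** *A set of $s$ points can be preprocessed in $\tilde O(s^2)$ time and space so that, for any $t$, ranking and selection under $\prec_t$ take $\tilde O(1)$ time. The same query bound holds for the union of $O(\log n)$ disjoint preprocessed sets.*

### 3.2 Testing a slope

Let $S'$, with $|S'|\ge3$, arise from $S$ by inserting or deleting $k\le b$ points in total. We call these the *changed* points, and assume that the abscissae in $S\cup S'$ are distinct. In the order of the abscissae, the changed points divide $S\cap S'$ into $g\le k+1$ nonempty *runs*. Their endpoints are found by binary search.

Given $t$, we want to count the points $i\in S\cap S'$ with $m_i(S')\le t$. Put $\rho'=\rho(S')$ and $\delta_i=c_i(S',t)-c_i(S,t)$. Then $|\rho'-\rho|\le b$ and $|\delta_i|\le b$. There are three cases.

1. If $c_i(S,t)<\rho-2b$, then $c_i(S',t)<\rho-b\le\rho'$. The point is not counted.

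2. If $c_i(S,t)>\rho+2b$, then $c_i(S',t)>\rho+b\ge\rho'$. The point is counted. This case occurs exactly if $a_i^{(\rho+2b+1)}\le t$. We keep these $s$ band values sorted, count by binary search, and subtract the deleted points that satisfy the inequality.

3. Otherwise $i$ has an active band edge $(i,h)$, and it is counted exactly if $h\ge\rho'-\delta_i$.

For the third case, sort the changed points by $\prec_t$. They split each run into $k+1$ possibly empty *cells*. All points of a cell lie on the same side of each changed point in both orders. By (1), $\delta_i$ is constant on the cell.

For the lowest cell of a run, we compute this constant from (1) in $O(k)$ time. Passing to the next cell crosses one changed point and alters the constant by $\pm1$. The sign is determined by whether that point is inserted or deleted, and whether it lies left or right of the run.

One query of Lemma 3.1 now handles each cell. No deleted point is counted, since none lies within the range of abscissae of a run. We have shown:

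**Lemma 3.3** *Let the $b$-band of $S$ be stored, and let $S'$ differ from $S$ in $k\le b$ points, leaving $g$ runs. For any $t$, the number of $i\in S\cap S'$ with $m_i(S')\le t$ can be computed in $\tilde O((g+1)(k+1))$ time.*

If all changes are deletions, this number decides (2) for $S'$. Moreover, $m_i(S')=a_i^{(h)}$ for some $h$ with $\rho'\le h\le\rho'+k$. Thus $\beta(S')$ is a band value, and binary search in the sorted band values finds it.

**Corollary 3.4** *Given the stored $b$-band of $S$, the slope after deleting any $k$ points, $1\le k\le b$, can be computed in $\tilde O(k^2)$ time, provided that at least three points remain.*

### 3.3 Selecting slopes and residuals

For Theorem 2.1 we cannot construct the whole arrangement. Instead, we answer a batch of $O(n)$ requests on a set $S$ of $n$ points. A request asks either for some $a_i^{(h)}$, or for the $h$-th smallest residual at a given slope $t$. In both cases it selects among values $f(j)$, namely $a_{ij}$ or $r_j(t)$. Assume that halfplane counting takes $O(n^\alpha)$ expected time, with $\alpha>1$.

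Build a balanced binary tree on the points in the order of their abscissae. The *starting nodes* of a slope request are the siblings of the nodes on the path to the leaf $i$. They partition $S\setminus\{i\}$, there is at most one per depth, and each lies entirely on one side of $x_i$. The only starting node of a residual request is the root. Within a starting node or any of its descendants, each of the conditions $f(j)\le z$ and $f(j)<z$ describes a closed halfplane or the complement of one.

We run randomised selection for all requests simultaneously. Each unfinished request keeps an open interval containing its answer, initially $\mathbb R$. Its *candidates* are the points whose values lie in this interval. A round has three steps.

1. Count the candidates in each starting node.
2. Choose a uniformly random position among the candidates, ordered by abscissa. Find that candidate by descending from its starting node, counting the candidates in the left child at each depth. Let $z$ be its value.
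3. Count all values below $z$ and all values at most $z$. Either $z$ is the answer, or it replaces one endpoint of the interval.

In one round, each request makes $O(1)$ halfplane queries per depth. We execute each step for all requests together, one depth at a time.

At depth $d$ there are at most $2^d$ nodes, each holding at most $n_d=\lceil n/2^d\rceil$ points. Divide the queries of each node into groups of at most $n_d$. This gives $O(n/n_d+2^d)=O(2^d)$ instances of halfplane counting of size $n_d$. The expected cost of a round is therefore

$$\sum_d O(2^dn_d^\alpha)=O\Big(n^\alpha\sum_d2^{-d(\alpha-1)}\Big)=O(n^\alpha).$$

With probability at least $1/2$, a round either finishes a given request or leaves it at most three quarters of its candidates. Ties can only remove more candidates. By a Chernoff bound and a union bound over the requests, the expected number of rounds is $O(\log n)$. This gives:

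**Lemma 3.5** *If halfplane counting takes $O(n^\alpha)$ expected time with $\alpha>1$, any $O(n)$ slope and residual requests can be answered in $O(n^\alpha\log n)$ expected time.*

### 3.4 Deleting each point in turn

The $1$-band has six band values per point, and we compute them by Lemma 3.5. Storing the band and applying Corollary 3.4 to each point gives all slopes $\beta_j=\beta(S\setminus\{j\})$ in $\tilde O(n)$ further time.

For the intercepts, put $R=\lfloor(n-1)/2\rfloor$. For each $j$, request the residuals $z_R\le z_{R+1}$ of ranks $R$ and $R+1$ in $S$ at the slope $\beta_j$. Then

$$\mu(S\setminus\{j\})=\begin{cases}z_{R+1}&\text{if } r_j(\beta_j)\le z_R,\\ z_R&\text{otherwise.}\end{cases}\tag{3}$$

This is one more application of Lemma 3.5. By [4] we may take $\alpha=4/3$, and Theorem 2.1 follows.

If we leave out two or more points, we can afford to sort all slopes and build the $d$-band and the structure of Corollary 3.2 in $\tilde O(n^2)$ time. For each deleted set of constant size $d$, Corollary 3.4 gives the slope. Ranking the deleted points under $\prec_t$ at that slope, followed by one selection, gives the intercept.

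**Corollary 3.6** *For every fixed $d\ge2$, all $\binom nd$ leave-$d$-out lines can be computed deterministically in $\tilde O(n^d)$ time. This is optimal up to polylogarithmic factors.*

## 4 Moving Windows

Number the points by their time of arrival, and let $T$ be the current time.

### 4.1 Maintaining the last $n$ points

We keep three structures for the last $n$ points.

1. For each point $i$, we keep its slopes in a balanced search tree supporting selection. We also keep the pairs $(j,a_{ij})$ in a dynamic structure for orthogonal range counting, with $\tilde O(1)$ time per operation [14].

2. We keep all pairwise slopes in one balanced search tree supporting selection.

3. For each block of times $\{u2^\ell+1,\dots,(u+1)2^\ell\}$ contained in the last $n$ points, we keep the structure of Corollary 3.2. It is built when the last point of the block arrives and discarded when its first point expires.

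An arrival causes $O(n)$ insertions and deletions in the first two structures. In the third, a block of size $2^\ell\le n$ is built once every $2^\ell$ steps, at cost $\tilde O(4^\ell)$. Altogether we need $\tilde O(n)$ amortised time and $\tilde O(n^2)$ space.

Let $W$ be any set of consecutive points among the last $n$. The first structure gives $c_i(W,t)$ in $\tilde O(1)$ time for every $i\in W$. A binary search over the slopes of $i$ then gives any band value of $W$ in $\tilde O(1)$ time. Since $W$ is a disjoint union of $O(\log n)$ stored blocks, any order statistic of its residuals at any slope also takes $\tilde O(1)$ time.

After each arrival we can therefore build the $1$-band of the last $n$ points from scratch in $\tilde O(n)$ time. Corollary 3.4 and (3) give all leave-one-out lines in $\tilde O(n)$ further time. This proves Theorem 2.3(a).

### 4.2 Changing the width

Fix an integer $B$ with $1\le B\le n$. At initialisation, and then at every $B$-th arrival, we set $T_0=T$ and store the $2B$-bands of the windows

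$$S_u=\{T_0-uB+1,\dots,T_0\},\qquad u=1,\dots,\lfloor n/B\rfloor.$$

They replace the previously stored bands. Each costs $\tilde O(nB)$ time and space, including its band values. The total is $\tilde O(n^2)$, which adds $\tilde O(n^2/B)$ amortised time per arrival.

Let $W$ be a requested window ending at $T$, where $T_0\le T<T_0+B$. Choose the largest $S_u$ contained in $W$ and call it $S$; if there is none, put $S=\emptyset$. Fewer than $B$ points of $W$ are later than $T_0$, and fewer than $B$ of the others are missing from $S$. Hence $|W\setminus S|<2B$. If $S$ is nonempty, it forms a single run.

To decide (2) for $W$ and a given $t$, we count the points of $S$ by Lemma 3.3 in $\tilde O(B)$ time. For each point of $W\setminus S$, we evaluate $c_i(W,t)$ directly. A binary search in the tree of all pairwise slopes now finds $\beta(W)$, and one residual selection finds $\mu(W)$.

**Lemma 4.1** *For $1\le B\le n$, using $\tilde O(n^2)$ space and $\tilde O(n^2/B)$ amortised time per arrival, the line of any window of width between $3$ and $n$ ending at the newest point can be returned in $\tilde O(B)$ time.*

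Taking $B=\lceil n/\sqrt w\,\rceil$ proves Theorem 2.3(b).

## 5 Hard Instances

The fast algorithms for a single line avoid computing most inner medians. We now construct data for which the leave-one-out slopes reveal linearly many of them. Each revealed inner median answers a question of the form "does this halfplane contain at least $k$ points?".

### 5.1 Normalising the halfplanes

Let $D$ be the point set of an instance of halfplane counting of size $q$. Below, each sufficiently small $\varepsilon>0$ can be computed after sorting, from the smallest nonzero gaps and the largest absolute values involved.

A shear $(x,y)\mapsto(x+\varepsilon y,y)$ makes the abscissae distinct and all boundary lines non-vertical. We treat the upper halfplanes in a second, reflected instance, and we remove duplicate halfplanes.

Next, apply $(x,y)\mapsto(x,y)/(1-\varepsilon x)$, where $1-\varepsilon x>0$ on $D$. The abscissae stay distinct, and the condition $y\le tx+\eta$ becomes $y\le(t+\varepsilon\eta)x+\eta$. For small $\varepsilon$, the new boundary slopes are distinct. After adding dummy halfplanes, we may thus assume that the instance consists of $D$ and

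$$H_i=\{(x,y):y\le t_ix+\eta_i\},\qquad t_1<\dots<t_q.$$

### 5.2 Prescribing the ranks

We will represent $H_i$ by a point and prescribe how many of its slopes are very negative. These points also form slopes with each other. The following lemma compensates for this with only linearly many extra points.

**Lemma 5.1** *Let $\tau_1,\dots,\tau_q$ be integers in $[q-1,2q-2]$. In $O(q\log q)$ time, the items $1,\dots,q$ and $2q+2$ markers can be arranged in a sequence such that, for every $i$,*

$$\#\{\text{markers before }i\}+\#\{j<i:j\text{ is before }i\}+\#\{j>i:j\text{ is after }i\}=\tau_i.$$

**Proof.** We build the sequence from left to right. For an unplaced item $i$, let $\lambda_i$ be the number of markers placed, plus the number of placed items $j<i$, plus the number of unplaced items $j>i$. This is the value that the left-hand side would have if $i$ were placed next. We maintain $\lambda_i\le\tau_i$ for all unplaced $i$. Initially $\lambda_i=q-i$, so this holds.

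Call an unplaced item *tight* if $\lambda_i=\tau_i$. If no item is tight, append a marker, which raises every $\lambda_i$ by one. Otherwise append the largest tight item $i$. This lowers $\lambda_j$ by one for $j<i$ and raises it by one for $j>i$. None of the latter items was tight, so the invariant is preserved.

While some item $i$ is unplaced, the number of markers is at most $\lambda_i\le2q-2$. Hence all items are eventually placed, and we append the unused markers at the end. Each step takes $O(\log q)$ time if the numbers $\tau_i-\lambda_i$ are kept in a tree supporting interval additions and the search for the rightmost minimum. □

### 5.3 Revealing the inner medians

**Lemma 5.2** *Given $k_1,\dots,k_q\in\{1,\dots,q\}$, one can construct in $O(q\log q)$ time a set $S$ of $8q+2$ points with distinct abscissae, containing points $Z_1,\dots,Z_q$, such that for every $j$,*

$$\beta(S\setminus\{Z_j\})\le t_j\iff|D\cap H_j|\ge k_j.$$

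**Proof.** Let $M\ge1$ bound the absolute values of all $t_i$, all $\eta_i$ and all coordinates in $D$. Let $\gamma$ be the minimum of $1$ and the gaps $t_{i+1}-t_i$. Put $L=8M^2/\gamma$ and $\tau_i=2q-1-k_i$.

The set $S$ consists of $D$ and six further groups:

- $A$, $U$ and $Z$, with $q$ points each;
- $V$, with $q+1$ points;
- $C$, with $2q+2$ points;
- $E$, with $q-1$ points.

Their abscissae are chosen as follows.

- In $(-L-2,-L-1)$, place $V_1,Z_1,U_1,\dots,V_q,Z_q,U_q,V_{q+1}$ in this order.
- In $(-L-1,-L)$, place $A$ and $C$ in the order of Lemma 5.1, with $A_i$ as item $i$ and the points of $C$ as markers.
- In $(M,M+1)$, place $E$.

The point $A_i$ lies on the boundary of $H_i$. The points outside $A\cup D$ receive as heights distinct nonzero integer multiples of $7ML$. From bottom to top, the groups are ordered

$$Z,\quad A\cup D,\quad V,\quad E,\quad C,\quad U.$$

From left to right, heights decrease within $V$ and within $E$, and increase within $C$.

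*The slopes.* Let $\xi_i$ be the abscissa of $A_i$. The slope from $A_i$ to $(x,y)\in D$ is

$$t_i+\frac{y-t_ix-\eta_i}{x-\xi_i}. \tag{4}$$

The numerator has absolute value at most $3M^2$, and the denominator is at least $L-M\ge7M^2/\gamma$. Thus (4) lies in $(t_i-\gamma/2,\,t_i+\gamma/2)$. These intervals are disjoint and contained in $[-2M,2M]$. Moreover, (4) is at most $t_i$ exactly if $(x,y)\in H_i$.

Call a number *low* if it is less than $-2M$, and *high* if it is greater than $2M$. The height of $A_i$ differs from $-t_iL$ by at most $2M$. For $i<i'$, the point $A_i$ is therefore higher than $A_{i'}$ by at least $\gamma L-4M\ge4M$, while their horizontal distance is less than 1. So their slope is low if $A_i$ is on the left, and high otherwise.

All heights in $A\cup D$ have absolute value at most $2ML$, and $S$ has width less than $2L$. A pair involving a point outside $A\cup D$ has vertical distance at least $5ML$, so its slope is also low or high. Thus, except for pairs within $D$ and pairs between $A$ and $D$, a slope is low if the left point is the higher one, and high otherwise.

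*The inner medians.* Delete $Z_j$. There remain $8q+1$ points with $8q$ slopes each. Both the inner and the outer medians have rank $4q$.

Before the deletion, a point outside $U\cup Z$ has a low slope to exactly one of $Z_i$ and $U_i$, for each $i$. It is $Z_i$ if the point lies to their left, and $U_i$ otherwise. Among such points, the deletion therefore removes a low slope only from $V_1,\dots,V_j$. Table 1 gives the resulting counts.

| Point | Low slopes, by group | Total | Inner median |
|---|---|---|---|
| $V_i$, $i>j$ | $q$ each to $V$, $A$, $D$, $U\cup Z$ | $4q$ | low |
| $V_i$, $i\le j$ | the same, less the one to $Z_j$ | $4q-1$ | high |
| in $E$ | $q-2$ to $E$, all of $C$ and $U$ | $4q$ | low |
| in $D$ | at least all of $V$, $C$, $U$ | $\ge4q+3$ | low |
| in $U$ | at least all of $A$, $C$, $D$, $E$ | $\ge5q+1$ | low |
| in $C$ | all of $U$, $D$, $E$, at most $q$ to $A$ | $\le4q-1$ | high |
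| in $Z\setminus\{Z_j\}$ | only within $V\cup U\cup Z$ | $\le3q-1$ | high |
| $A_i$ | all of $V$ and $U$, and $\tau_i$ to $A\cup C$ | $4q-k_i$ | $\sigma_i$ |

*Table 1: Low slopes and inner medians in $S\setminus\{Z_j\}$.*

In the rows marked "high", every slope that is not low is high. In the last row, the count $\tau_i$ is the one guaranteed by Lemma 5.1. After the $4q-k_i$ low slopes of $A_i$ come its $q$ slopes to $D$, and its other slopes are high. Hence its inner median $\sigma_i$ is the $k_i$-th smallest of the values (4). In particular, $\sigma_1<\dots<\sigma_q$.

*The outer median.* The number of low inner medians is

$$(q+1-j)+(q-1)+q+q=4q-j.$$

They are followed by $\sigma_1,\dots,\sigma_q$ and then by the high ones. Therefore $\beta(S\setminus\{Z_j\})=\sigma_j$. By (4), $\sigma_j\le t_j$ holds exactly if at least $k_j$ points of $D$ lie in $H_j$. □

By Lemma 5.2, one computation of the leave-one-out slopes performs one step of a binary search for every count $|D\cap H_j|$ simultaneously. After $\lceil\log_2(q+1)\rceil$ steps, all counts are known. The additional work is $O(q\log^2q)$.

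Finally, the counts of the two closed halfplanes bounded by a line add up to $q$ plus the number of points on the line. This solves Hopcroft's problem and proves Theorem 2.2.

## 6 Conclusions

Updates of the repeated median can share most of their work. Once the edges near the inner medians are stored, the slope after any single deletion is available in polylogarithmic time. On a moving window, all $n$ leave-one-out lines can be maintained within polylogarithmic factors of the linear bound of [2] for one line, and $w$ window widths cost a factor $\tilde O(\sqrt w)$ rather than $w$.

For a data set given once, leaving out one point is the exceptional case. Leaving out none takes near-linear time, and leaving out a fixed number $d\ge2$ takes time near-linear in the output size. Leaving out exactly one has the exponent of halfplane counting.

This last statement is an equivalence of problems and not an unconditional lower bound. Its proof uses unequally spaced abscissae, and we leave open whether equally spaced data admit a smaller exponent. We also do not know whether the factor $\sqrt w$ can be reduced. The algorithms have not been implemented.
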